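# Uniqueness in Linear Programming via Quadratic Penalty Functions: A Factorial Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pınar proved that a linear program has a unique solution if the Hessian of its quadratic penalty function is nonsingular at the minimizers for small parameter values, and he conjectured the converse. We disprove the conjecture and determine the cost of repairing it. For a feasible set with a positive point, the converse holds for all cost vectors exactly when no vertex is degenerate, repeated constraints being counted once. Every feasible set in $n$ variables can be described by equations and fewer than $3(n+1)!$ inequalities so that the converse holds for all cost vectors. If no variables are added, this is nearly best possible. Some polytopes need $(n!)^{1-o(1)}$ penalty terms, and the $k\times k$ assignment polytope needs $2^{\Omega(k^2)}$, merely to make the penalty minimizer unique for small parameter values whenever the optimal solution is unique.

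*Key Words:* Quadratic Penalty Functions. Linear Programming. Uniqueness. Degeneracy. Lower Bounds.

## 1 Introduction

Let $A$ be an $m\times n$ matrix, let $P=\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}$ be nonempty, and let $X$ be the optimal set of

$$[\mathbf P]\qquad \text{minimize } c^Tx\quad\text{subject to } x\in P .$$

Pınar [12] studied the set $M_t$ of minimizers of

$$F(x,t)=tc^Tx+\Phi(x),\qquad t>0, \tag{1}$$

for the penalty function

$$\Phi(x)=\tfrac12\|Ax-b\|^2+\tfrac12\sum_{i=1}^n (x_i)_-^2 , \tag{2}$$

where $s_-=\max\{-s,0\}$. For small $t$ he described $X$ through one minimizer and the matrix $A^TA+\Theta$, in which the diagonal 0–1 matrix $\Theta$ marks the negative components of the minimizer. He deduced that $X$ is a single point if this matrix is nonsingular [12, Corollary 6], and conjectured that the condition is also necessary [12, Conjecture 1].

Our first aim is to settle this conjecture. It is false, and a small example shows it. Such an example leaves open whether the fault lies only in the way the constraints were written. Our main aim is therefore to measure how much the description of $P$ must change before the conjecture becomes true.

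By a *penalty function of size $N$* for $P$ we mean a function on $\mathbb R^n$ with zero set $P$ that has the form

$$\Phi(x)=\tfrac12\sum_i e_i(x)^2+\tfrac12\sum_{j=1}^N\ell_j(x)_-^2 , \tag{3}$$

with finitely many affine functions $e_i$ and $\ell_j$. This allows arbitrary weights and arbitrary redundant constraints, but no auxiliary variables. Let $S(x)=\{j\mid\ell_j(x)<0\}$. Let $\mathcal N(x)$ be the space of directions along which all $e_i$, and all $\ell_j$ with $j\in S(x)$, are constant. For (2) this is the null space of $A^TA+\Theta$.

We say that $\Phi$ has the *rank property* if, for every $c$ such that $X$ is a single point, $\mathcal N(x_t)=\{0\}$ for all small $t$ and all $x_t\in M_t$. The conjecture asserts this for (2). We say that $\Phi$ *preserves uniqueness* if, for every such $c$, the set $M_t$ is a single point for all small $t$. The first property implies the second. Both concern all cost vectors at once. For a fixed $\Phi$, the costs at which they fail lie in finitely many proper subspaces, because $c$ is orthogonal to $\mathcal N(x_t)$.

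We prove the following.

- If $P$ has a positive point, then (2) has either property exactly when $P$ is nondegenerate up to repeated constraints (Theorem 1).
- For every large $n$ there is a polytope in $n$ variables for which preserving uniqueness requires size at least $n!/(C\ln n)^n$, with $C$ an absolute constant (Theorem 2).
- For the $k\times k$ assignment polytope it requires size $2^{\Omega(k^2)}$ (Theorem 3).
- Every $P$ has a penalty function of size less than $3(n+1)!$ with the rank property (Theorem 4).

The worst-case size is thus $(n!)^{1+o(1)}$ for both properties. This exceeds every fixed power of the number of faces of $P$, which is at most $2^n$.

Bertsekas [2] showed that a penalty function must in general be nondifferentiable if its minimizers are to solve the original problem. Our lower bounds concern a much weaker requirement. Exactness of quadratic penalties on the dual side is treated in [6, 10, 11], and uniqueness in linear programming is characterized in [9]. The related Huber estimator was studied by Clark [3], and Li and Swetits [8] proved that multiple $l_1$ estimators force multiple Huber estimators for small parameter values. The closest lower bounds in spirit are those of Kaibel and Walter [7] for nondegenerate extended formulations. They do not apply here, since the systems in (3) may be degenerate. We know of no earlier bound on the size of penalty functions with either property.

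## 2 The Rank Property

### 2.1 Minimizers for Small $t$

We begin with standard facts, which appear in [12] for the function (2).

*Lemma 1: Let $\Phi$ have the form (3) and let $X$ be nonempty. Then $M_t$ is nonempty, and $M_t\subseteq x_t+\mathcal N(x_t)$ for every $x_t\in M_t$. For all small $t$ and all $x_t\in M_t$,*

$$X=\{x\in P\mid \ell_j(x)=0\text{ for } j\in S(x_t)\}. \tag{4}$$

*Proof:* Let $\omega$ be the optimal value. By duality, $c^Tx-\omega$ is a linear combination of the $e_i$ plus a nonnegative combination of the $\ell_j$. Hence $c^Tx-\omega\ge-K\sqrt{\Phi(x)}$ for some $K$, and $F(\cdot,t)$ is bounded below. It is quadratic on each of finitely many polyhedra, so it attains its minimum [5].

On a segment joining two minimizers, each convex term of $F$ must be affine. This forces the $e_i$, and the $\ell_j$ that are negative at one end, to be constant on the segment. The inclusion follows.

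Comparison with an optimal point gives $\Phi(x_t)\le Kt\sqrt{\Phi(x_t)}$, so $\Phi(x_t)\le K^2t^2$. Thus $x_t$ satisfies the linear system on the right of (4) with residual $O(t)$. There are finitely many such systems, and the residual of an inconsistent one is bounded away from zero. The right side of (4) is therefore nonempty for small $t$. Stationarity at $x_t$ shows that on $P$

$$tc^Tx=\text{constant}+\sum_{j\in S(x_t)}|\ell_j(x_t)|\,\ell_j(x),$$

which proves (4). ■

In particular, the rank property implies that uniqueness is preserved.

We now pass to a local condition. Let $G$ be a finite family of nonzero linear forms on a space $V$, and suppose that the cone $T=\{z\in V\mid g(z)\ge0\text{ for }g\in G\}$ is pointed. Call $z$ *generic* if no member of $G$ vanishes at $z$, and put

$$\mathcal N_G(z)=\{h\in V\mid g(h)=0\text{ for all } g\in G \text{ with } g(z)<0\}.$$

We call $G$ a *faithful system* for $T$ if, for every generic $z$,

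$$\mathcal N_G(z)\cap T=\{0\}\ \Longrightarrow\ \mathcal N_G(z)=\{0\}.$$

*Lemma 2: Let $\Phi$ preserve uniqueness and let $v$ be a vertex of $P$. Let $G$ consist of the nonzero linear parts of the functions $\pm e_i$ and of those $\ell_j$ that vanish at $v$. Then $G$ is a faithful system for the tangent cone $T$ of $P$ at $v$.*

*Proof:* Let $z$ be generic with $\mathcal N_G(z)\cap T=\{0\}$, and take the cost

$$c=\sum_{g(z)<0}|g(z)|\,g .$$

It is positive on $T\setminus\{0\}$, so $X=\{v\}$. For small $y$ we have $\Phi(v+y)=\frac12\sum_{g\in G}g(y)_-^2$. If $z'\in z+\mathcal N_G(z)$ is close to $z$, then $\nabla\Phi(v+tz')=-tc$ for all small $t$. All these points $v+tz'$ lie in $M_t$. Hence $\mathcal N_G(z)=\{0\}$. ■

### 2.2 The Conjecture

*Example 1:* Let $A=(1,1,-1,-1)$, $b=0$ and $c=(5,5,-4,-4)^T$. On $P$ the objective equals $x_1+x_2$, so $X=\{0\}$. For (2) and every $t>0$, the gradient of $F$ vanishes at all points with

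$$x_1=x_2=-t,\qquad x_3+x_4=2t,\qquad x_3,x_4\ge0 .$$

The matrix $A^TA+\Theta$ annihilates $(0,0,1,-1)^T$. This disproves the conjecture.

The same failure occurs at every vertex whose degeneracy is not due to repetition.

*Theorem 1: Suppose that $P$ contains a positive point, and let $\Phi$ be given by (2). The following are equivalent.*

*(i) $\Phi$ has the rank property.*

*(ii) $\Phi$ preserves uniqueness.*

*(iii) At every vertex $v$, the coordinates $x_i$ with $v_i=0$ are linearly independent as forms on $\ker A$, once proportional forms are identified.*

*Proof:* Lemma 1 shows that (i) implies (ii). Let $d=\dim\ker A$. If $\bar x\in P$ is positive, then all the forms in (iii) are positive at $\bar x-v$.

Suppose that (iii) fails at $v$, and let $T$ be the tangent cone there. Take a minimal dependent set of pairwise nonproportional forms. It has at least three members, and its relation has coefficients of both signs. Write the relation as

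$$\sum_{i\in I}\alpha_ix_i=\sum_{i\in J}\alpha_ix_i\quad\text{on }\ker A,$$

with all $\alpha_i>0$ and $|I|\ge2$. On the face of $T$ where $x_J=0$ we also have $x_I=0$. This face therefore has dimension at most $d-|J|-1$. Add indices $i$ with $v_i=0$ one at a time, each lowering the dimension of the face, until the face is $\{0\}$. We obtain a set $S$ with $|S|<d$.

Take a generic $z\in\mathbb R^n$ that is negative exactly on $S$. Then $\mathcal N_G(z)=\{h\in\ker A\mid h_S=0\}$ is nonzero and meets $T$ only at $0$. By Lemma 2, (ii) fails.

Finally assume (iii), and let $X=\{v\}$. By (4), $\mathcal N(x_t)\cap T=\{0\}$ for small $t$. The cone $T$ is simplicial, so each of its $d$ facets must be represented in $S(x_t)$. Hence $\mathcal N(x_t)=\{0\}$. ■

## 3 Faithful Systems on Faces

The next lemma is the basis of both lower bounds.

*Lemma 3: Let $G$ be a faithful system for $T$. Let $E$ be a nonzero face of $T$, with span $W$, and let $G^\circ$ consist of the members of $G$ that vanish on $W$. There is a point $z$ such that*

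*(a) no member of $G^\circ$ vanishes at $z$, and those negative at $z$ have common kernel $W$;*

*(b) $g(z)\ge0$ for all $g\in G\setminus G^\circ$;*

*(c) the family $G'=\{g\in G\mid g(z)=0\}$, restricted to $W$, is a faithful system for $E$.*

*Proof:* The common kernel of $G^\circ$ is $W$. Choose a basis of the span of $G^\circ$ from among its members, and a generic $z$ at which all the basis forms are negative. Then (a) holds at every point of $z+W$. Consider

$$\Pi=\{y\in z+W\mid g(y)\ge0\text{ for }g\in G\setminus G^\circ\}.$$

All the forms in $G\setminus G^\circ$ are positive at a relative interior point $o$ of $E$. Hence $\Pi$ is nonempty. Its recession cone is $T\cap W=E$.

Suppose that $\Pi$ has a bounded edge, with midpoint $y$ and direction $h$. For small $\delta>0$ the point $y-\delta o$ is generic. The members of $G\setminus G^\circ$ that are negative there are exactly those that vanish at $y$. Together with (a), this gives $\mathcal N_G(y-\delta o)=\mathbb Rh$. As the edge is bounded, neither $h$ nor $-h$ belongs to $E$. This contradicts faithfulness.

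A pointed polyhedron without bounded edges has just one vertex. Replace $z$ by this vertex, so that $\Pi=z+E$. Then (b) holds, and $G'$ defines $E$ in $W$. If $w\in W$ is generic for $G'$, then $z+\delta w$ is generic for $G$ when $\delta>0$ is small, and

$$\mathcal N_G(z+\delta w)=\mathcal N_{G'}(w)\subseteq W .$$

This proves (c). ■

The linear parts of the $e_i$ vanish on every tangent cone, so Lemmas 2 and 3 give the following.

*Corollary 1: If a penalty function of size $N$ preserves uniqueness, then every nonzero face of the tangent cone at a vertex has, on its span, a faithful system with at most $N$ members.*

We now apply Lemma 3 repeatedly. A *facet form* of a cone is a linear form on its span that is nonnegative on the cone and whose zeros in the cone form a facet. A *chain* is a sequence $E_0\supset E_1\supset\dots\supset E_j$ of nonzero cones, each a facet of its predecessor. Write $W_i$ for the span of $E_i$, and let $f_i$ be a facet form of $E_{i-1}$ that defines $E_i$.

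Let $G_0$ be a faithful system for $E_0$ on $W_0$. Lemma 3 yields vectors $z_i\in W_{i-1}$ with $f_i(z_i)=-1$. With them we define

$$G_i=\{g\in G_{i-1}\mid g(z_i)=0\},\qquad \pi_i(y)=y+f_i(y)z_i\quad(y\in W_{i-1}).$$

We fix the choices so that $z_i$ depends only on $G_0$ and $E_0,\dots,E_i$. These objects have three properties.

**(A)** The restriction of $G_i$ to $W_i$ is a faithful system for $E_i$. In particular, it contains a positive multiple of every facet form of $E_i$.

**(B)** If $g\in G_{i-1}$ is not a multiple of $f_i$ on $W_{i-1}$, then $g(z_i)\ge0$. In particular, the forms of all the other facets of $E_{i-1}$ are nonnegative at $z_i$.

**(C)** The map $\pi_i$ sends $W_{i-1}$ to $W_i$, and $g(\pi_iy)=g(y)$ for $g\in G_i$. By (A), it sends $E_{i-1}$ into $E_i$.

Projections of cones onto their faces were studied in [1]. Here such a projection exists for every chain, and the facet forms composed with it must be terms of the penalty function. We shall show that few chains can share the same terms.

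## 4 Lower Bounds

### 4.1 A Factorial Bound

*Theorem 2: Let $r,s\ge2$ and $n>rs$. There is a polytope $P$ with $n$ variables, $r$ equations, rational data and a positive point, such that every penalty function for $P$ that preserves uniqueness has size*

$$N\ge 2^{-rs}\,\big((r-1)!\big)^{s-1}. \tag{5}$$

*For large $n$, the parameters can be chosen so that $N\ge n!/(C\ln n)^n$, with an absolute constant $C$.*

*Proof:* Divide the indices $1,\dots,rs$ into $r$ blocks of size $s$. Call a set $J$ of indices *admissible* if it contains no whole block. Let $B_0x=0$ be $r-1$ equations stating that all block sums of $x$ are equal.

For admissible $J$, the columns of $B_0$ outside $J$ have rank $r-1$ and have a linear dependence with all coefficients positive. Both facts survive a small perturbation. Choose a rational matrix $B$ that retains them and in which any $r-1$ columns are independent. Then

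$$E(J)=\{x\in\mathbb R^{rs}\mid Bx=0,\ x\ge0,\ x_J=0\}$$

has dimension $rs-r+1-|J|$, and no coordinate outside $J$ vanishes on it. Consequently, if $\beta\notin J$ and $J\cup\{\beta\}$ is admissible, then $x_\beta$ is a facet form of $E(J)$. Different such $\beta$ give different facets.

Introduce variables $x'\in\mathbb R^{n-rs}$. Let $P$ consist of the nonnegative $(x,x')$ with $Bx=0$ and coordinate sum one. At a vertex with $x=0$, the tangent cone has a face isomorphic to $E_0=E(\emptyset)$. Corollary 1 gives a faithful system $G_0$ for $E_0$ with at most $N$ members.

*Step 1: Many chains.* Put $j=(r-1)(s-1)$. A sequence of distinct indices $a_1,\dots,a_j$ that forms an admissible set defines the chain $E_i=E(\{a_1,\dots,a_i\})$, with $f_i=x_{a_i}$. Call the sequence *linked* if

$$(z_i)_{a_{i+1}}>0\qquad\text{for }1\le i<j .$$

Suppose that $a_1,\dots,a_i$ have been chosen. The nonzero vector $z_i\in\ker B$ has at least $r$ nonzero coordinates, none of them among $a_1,\dots,a_{i-1}$. One of them is $a_i$, and at most $\lfloor i/(s-1)\rfloor$ others would complete a block. The remaining ones are positive by (B). There are thus at least $r-1-\lfloor i/(s-1)\rfloor$ choices for $a_{i+1}$, and this also holds for $i=0$. The number of linked sequences is at least $((r-1)!)^{s-1}$.

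*Step 2: Labels.* To a linked sequence assign as its *label* a member $p$ of $G_{j-1}$ that defines the facet $E_j$ of $E_{j-1}$. We claim that

$$\{x\in E_0\mid p(x)=0\}=E_j . \tag{6}$$

We argue by downward induction along the chain, starting from $E_{j-1}$. Suppose that the zeros of $p$ in $E_i$ form $E_j$, where $1\le i<j$. Let $x\in E_{i-1}$ satisfy $p(x)=0$. By (C), $\pi_ix\in E_j$. The coordinate $a_{i+1}$ of this point gives

$$x_{a_{i+1}}+x_{a_i}(z_i)_{a_{i+1}}=0 .$$

Since the sequence is linked, $x_{a_i}=0$. Hence $x=\pi_ix\in E_j$, which proves (6). In particular, the label determines the set $J=\{a_1,\dots,a_j\}$.

*Step 3: Few sequences share a label.* For $1\le l<j$, call $a_{l+1}$ *forced* if it is the only index in $J$ at which $z_l$ is positive. We claim that a linked sequence is determined by its label and its set of forced indices.

Suppose that two different linked sequences $a$ and $a'$ share these data. They have the same set $J$, so they first differ at a position $i<j$. Unprimed symbols will refer to $a$. Put $\beta=a'_i$ and $z'=z'_i\in W_{i-1}$. Then $z'_\beta=-1$ and $p(z')=0$. By (B),

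$$g(z')\ge0\quad\text{for every }g\in G_{i-1}\text{ that is not a multiple of }x_\beta\text{ on }W_{i-1}. \tag{7}$$

We have $\beta=a_h$ for some $h>i$, and $(z_{h-1})_\beta>0$. Let $l\ge i$ be the least index with $(z_l)_\beta\ne0$, so that $l<h$. Put

$$y=\pi_{l-1}\cdots\pi_i\,z'\in W_{l-1},\qquad J'=\{a_{l+1},\dots,a_j\},$$

where $y=z'$ if $l=i$. Note that $\beta\in J'$. The choice of $l$ gives $y_\beta=-1$.

For $\gamma\in J'\setminus\{\beta\}$, the coordinates $x_\gamma$ and $x_\beta$ define different facets of $E_{l-1}$. By (A), a positive multiple of $x_\gamma$ is the restriction of some $g\in G_{l-1}$. This $g$ is covered by (7), and $g(y)=g(z')$ by (C). Hence $y_\gamma\ge0$.

Every member of $G_l$ vanishes at $z_l$, whereas $x_\beta$ does not. So (7) covers all members of $G_l$, and by (C) they are nonnegative at $\pi_ly$. Thus $\pi_ly\in E_l$. Also $p(\pi_ly)=p(z')=0$, so (6) gives $\pi_ly\in E_j$. In particular,

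$$y_\gamma+y_{a_l}(z_l)_\gamma=0\qquad\text{for all }\gamma\in J' .$$

Here $(z_l)_\gamma\ge0$ by (B). The equation for $\gamma=\beta$ gives $y_{a_l}>0$. The other equations then give $(z_l)_\gamma=0$ for $\gamma\in J'\setminus\{\beta\}$. Since $a$ is linked, $\beta=a_{l+1}$, and $\beta$ is forced in $a$.

It follows that $\beta$ is forced in $a'$, where it has position $i$. So $i\ge2$, and $\beta$ is the only index in $J$ at which the common vector $z_{i-1}$ is positive. But $a_i\ne\beta$ is another such index. This contradiction proves the claim.

There are at most $N$ labels and at most $2^{rs}$ sets of forced indices, which gives (5). With $s=\lceil\ln n\rceil$ and $r=\lfloor(n-1)/s\rfloor$, Stirling's formula turns (5) into

$$\ln N\ge n\ln n-n\ln\ln n-O(n). \qquad\blacksquare$$

### 4.2 The Assignment Problem

Theorem 2 uses a matrix in general position. We next show that a familiar totally unimodular problem also needs a number of terms exponential in its number of variables.

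Call a step $E_{i-1}\supset E_i$ of a chain *safe* if at least two extreme rays of $E_{i-1}$ lie outside $E_i$.

*Lemma 4: Let all steps of a chain $E_0\supset\dots\supset E_j$ be safe. If a sum $p$ of members of $G_j$ is positive on $E_j\setminus\{0\}$, then it is positive on $E_0\setminus\{0\}$.*

*Proof:* By (C), it suffices to show that $\pi_i$ sends no nonzero point of $E_{i-1}$ to zero. Its kernel is $\mathbb Rz_i$, and $z_i\notin E_{i-1}$. If $-z_i\in E_{i-1}$, the identity $x=\pi_ix+f_i(x)(-z_i)$ shows that $E_i$ and $-z_i$ generate $E_{i-1}$. The step would then not be safe. ■

*Lemma 5: Let $f,f',f''$ be forms of three different facets of the last cone $E$ of a chain. Let $z$ and $z'$ be the vectors obtained by extending the chain with the facets of $f$ and $f'$, respectively. If $f'(z)>0$ and $f''(z)>0$, then no linear form that is positive on $E\setminus\{0\}$ vanishes at both $z$ and $z'$.*

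*Proof:* A member of the system for $E$ that vanishes at $z$ is not a multiple of $f'$. By (B) it is nonnegative at $z'$. Hence (A) and (C) give $y=z'+f(z')z\in E$. From

$$0\le f'(y)=-1+f(z')f'(z)$$

we get $f(z')>0$. Since $f''(z')\ge0$ by (B), we have $f''(y)>0$, so $y\ne0$. A form that vanishes at $z$ and $z'$ vanishes at $y$. ■

*Theorem 3: Let $P$ be the polytope of doubly stochastic $k\times k$ matrices, with $k\ge8$, and let $q=\lfloor k/8\rfloor$. Every penalty function for $P$ that preserves uniqueness has size*

$$N\ge2^{\lfloor q^2/2\rfloor/6}.$$

*Proof:* The off-diagonal entries identify the tangent cone at the identity matrix with the cone $E_0$ of nonnegative circulations in the complete digraph on $k$ nodes. Take $G_0$ from Corollary 1. A strongly connected subdigraph $D$ with node set $R$ gives a face whose dimension is the number of its arcs minus $|R|$ plus one. The extreme rays of this face are the directed cycles of $D$.

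Let $H$ be the undirected graph on $R$ whose edges are the pairs joined in both directions in $D$. We build chains with two operations.

*Decision.* Suppose that $H$ is 2-connected. Deleting any one arc leaves $D$ strongly connected, and every arc lies on two directed cycles. Thus the arcs define different facets, and deleting one is a safe step.

Select an arc $\alpha=(u,v)$, and let $z$ be the vector for its facet. By (B), $z$ is a signed circulation that equals $-1$ on $\alpha$ and is nonnegative elsewhere. It is therefore positive along a directed path from $u$ to $v$ that avoids $\alpha$. This path has at least two arcs. Let $\beta$ be one of them. The decision consists in deleting either $\alpha$ or $\beta$. Lemma 5 applies to these two alternatives, with a second arc of the path supplying $f''$.

*Removal of a node.* Suppose that $H-w$ is 2-connected and that $w$ has three neighbors $u,v,u'$ in $H$. Delete $(v,w)$ and then $(w,u)$. Next delete, one at a time, all other arcs at $w$ except $(u,w)$ and $(w,v)$. Finally delete these two arcs together with $w$.

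Each step preserves strong connectivity and lowers the dimension by one. At the time of its deletion, each arc lies on a two-arc path through $w$ with distinct ends. That path can be closed in two ways through $H-w$. Hence all these steps are safe.

Starting from the complete digraph, make $L=\lfloor q^2/2\rfloor$ decisions. Remove a node as soon as $q$ of the arcs deleted in decisions are incident with it. At most $2L/q\le q$ nodes are removed in this way. Throughout, $|R|\ge7q$, and each node has at most $q$ non-neighbors in $H$ apart from itself. Any two nodes therefore have at least $5q-2\ge3$ common neighbors. So the hypotheses of both operations always hold.

After the last decision, order $R$ so that the first three nodes form a triangle of $H$ and each later node has three earlier neighbors. This can be done greedily. A triangle has at least $4q-3\ge q$ common neighbors, and we list $q$ of them next. Once $q+3$ nodes are listed, every further node has three neighbors among them. Each initial segment of at least three nodes induces a 2-connected graph. We may therefore remove nodes in reverse order until only the triangle remains.

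The last cone has six facets. Choose six members of its system that define them, and let $p$ be their sum. By Lemma 4, $p$ is positive on $E_0\setminus\{0\}$. It vanishes at every vector $z_i$ of the chain.

Fix all selections as functions of the preceding decisions. We obtain $2^L$ chains. Two of them cannot give the same six members of $G_0$, for then $p$ would contradict Lemma 5 at the first decision where they differ. Hence $N^6\ge2^L$. ■

## 5 A Penalty Function with the Rank Property

The proof of Theorem 2 suggests using one term for each descending sequence of faces. We show that this is enough. The construction is modelled on the realization of a barycentric subdivision by successive stellar subdivisions; see [4].

*Lemma 6: Let $T$ be a nonzero pointed polyhedral cone with $\nu$ facets and span $V$. There is a family $G$ of fewer than $3\,\nu!$ forms that defines $T$ and is such that $\mathcal N_G(z)$ is the span of a face of $T$ for every $z\in V$.*

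*Proof:* Let $d=\dim V$. Fix a relative interior point $o(E)$ of every nonzero face $E$, and let $\varepsilon>0$. Consider a sequence $T=E_0\supset\dots\supset E_k$, with $1\le k\le d$, in which each cone is a facet of its predecessor. Here $E_k=\{0\}$ is allowed. There is a unique linear form $g$ with

$$g=0\ \text{ on }E_k,\qquad g(o(E_i))=\varepsilon^i\quad(0\le i<k). \tag{8}$$

Let $G$ consist of all these forms. Each step of a sequence is an intersection with a further facet of $T$. Hence $|G|\le\sum_{k=1}^{\nu}\nu!/(\nu-k)!<3\,\nu!$.

We claim that for small $\varepsilon$ each form (8) satisfies

$$g(o(E))\ge\varepsilon^{\,d-\dim E}\qquad\text{for every face }E\not\subseteq E_k . \tag{9}$$

Write $g=\sum_{i<k}\varepsilon^i\varphi_i$, where $\varphi_i$ vanishes on $E_k$ and $\varphi_i(o(E_l))=\delta_{il}$ for $l<k$. Then $\varphi_i$ vanishes on $E_{i+1}$ and is positive on $E_i\setminus E_{i+1}$. Let $i<k$ be the largest index with $E\subseteq E_i$. If $E=E_i$, then (9) is an equality. Otherwise $d-\dim E>i$, while

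$$g(o(E))=\varepsilon^i\big(\varphi_i(o(E))+O(\varepsilon)\big),\qquad\varphi_i(o(E))>0 .$$

There are finitely many cases, so one $\varepsilon$ serves for all. Applied to the extreme rays, (8) and (9) show that all members of $G$ are nonnegative on $T$. Those with $k=1$ are the facet forms. Thus $G$ defines $T$.

If $z\in T$, then $\mathcal N_G(z)=V$. Otherwise $z+\mu\,o(T)$ lies on the boundary of $T$ for some $\mu>0$. Take a facet $E_1$ containing this point, subtract the largest multiple of $o(E_1)$ that keeps the point in $E_1$, and repeat. We obtain a sequence $T=E_0\supset\dots\supset E_d=\{0\}$ and numbers $\lambda_i\ge0$ with

$$z=\sum_{i=1}^{d-1}\lambda_i\,o(E_i)-\mu\,o(T).$$

Let $k$ be the least index with $\sum_{i=1}^k\lambda_i\varepsilon^i\ge\mu$, and put $k=d$ if there is none.

If $g\in G$ does not vanish on $E_k$, then $k<d$ and $g$ vanishes on none of $E_1,\dots,E_k$. By (9),

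$$g(z)\ge\sum_{i=1}^k\lambda_i\varepsilon^i-\mu\ge0 .$$

Hence $\mathcal N_G(z)$ contains $E_k$. On the other hand, for $1\le l\le k$ the form $g_l$ belonging to $E_0\supset\dots\supset E_l$ satisfies

$$g_l(z)=\sum_{i=1}^{l-1}\lambda_i\varepsilon^i-\mu<0 .$$

These $k$ forms are independent, because $g_l$ vanishes on $E_l$ but not on $E_{l-1}$. Therefore $\mathcal N_G(z)$ is the span of $E_k$. ■

*Theorem 4: Every nonempty feasible set $P$ in $n$ variables has a penalty function of size less than $3(n+1)!$ with the following property. For every $c$ such that $X$ is nonempty, for all small $t$ and all $x_t\in M_t$,*

$$\mathcal N(x_t)=\operatorname{span}(X-X).$$

*In particular, this penalty function has the rank property.*

*Proof:* Apply Lemma 6 to

$$T=\{(x,\tau)\mid Ax=\tau b,\ x\ge0,\ \tau\ge0\},$$

which has at most $n+1$ facets. Let the $e_i$ be equations for the affine hull of $P$, and let $\sigma$ be the orthogonal projection onto that hull. Take the inequality terms $\ell_g(x)=g(\sigma(x),1)$ for $g\in G$. The resulting function (3) has zero set $P$.

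By Lemma 6, $\mathcal N_G(\sigma(x_t),1)$ is the span of a face $E$ of $T$. Consequently

$$\mathcal N(x_t)=\{h\mid(h,0)\in\operatorname{span}E\}.$$

For small $t$, (4) gives $X=\{x\mid(x,1)\in E\}$. This section of $E$ is nonempty, so its direction space is $\mathcal N(x_t)$. ■

*Corollary 2: Among feasible sets in $n$ variables, the worst-case minimum size of a penalty function (3) that preserves uniqueness is $(n!)^{1+o(1)}$. The same holds for the rank property.*

*Proof:* Combine Lemma 1 with Theorems 2 and 4. ■

## 6 Conclusions

For feasible sets with a positive point, Pınar's sufficient condition is necessary for all costs only in the essentially nondegenerate case. A different description of the feasible set can always make it necessary, and can even make the Hessian reveal the direction space of the optimal set. Without auxiliary variables, the price is factorial in the worst case and at least exponential for the assignment problem.

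The restriction to functions of the form (3) matters. The nondifferentiable $l_1$ penalty has $M_t=X$ for small $t$. Half the squared distance to $P$ has $M_t=X-tc$, but evaluating it requires a projection onto $P$.

The following questions remain open.

- Can auxiliary variables reduce the size to a polynomial? If the enlarged program has the form $[\mathbf P]$ with a positive point, and (2) must preserve uniqueness for all its costs, then Theorem 1 leads to the simple extensions of [7]. We have no bound for more general formulations.
- What is the true size for the assignment polytope? It lies between $2^{\Omega(k^2)}$ and $2^{O(k^2\log k)}$.
- Can the factor $(C\ln n)^n$ in Theorem 2 be replaced by $C^n$?
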